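# Best possible convergence rates of empirical covariance operators in Cartesian products of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The covariance operator of $m$ stacked observations of a functional time series is usually estimated by an average over $N$ stacks. We determine how accurate this estimator can be. Let $r_n$ be the variance left unexplained by the first $n$ principal components of a stack. For every centered stationary process with finite second moments and every unitarily invariant norm, the expected error, averaged over the sample sizes from $N$ to $2N$, is at least a universal constant times the norm of $(r_1,\dots,r_N)/N$. For every covariance operator and every given $m\ge2$, an ergodic white noise attains this order. For invertible linear processes with suitably decaying coefficients and eigenvalues, one process attains it for all $m\geq2$ and $N$ at once. This holds in all such norms in complex spaces, and in Hilbert–Schmidt norm for $m\ge\log N$ in real spaces. For quickly decaying eigenvalues and $m\le N$, the best mean squared Hilbert–Schmidt error has order $m^3/N^2$, whereas independent data give $m^2/N$. In the scalar case, this order is reached up to a power of $\log 2m$ by processes arbitrarily close to Gaussian white noise.

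**MSC2020 subject classifications:** 47B10, 60G10, 62M10, 11K38.

**Keywords and phrases:** Covariance operator, functional time series, irregularities of distribution, lower rates, principal components.

## 1. Introduction

Many methods of Functional Time Series Analysis, among them the Yule–Walker estimation of linear processes, begin by stacking consecutive observations. Given a centered stationary process $(X_t)_{t\in\mathbb Z}$ in a separable Hilbert space $\mathcal U$, a *Cartesian power* $m$ and a *degree of reuse* $p$, put

$$
\mathscr X_t:=(X_{m+tp},\dots,X_{1+tp})^T,\qquad 
\mathscr C:=\mathbb E(\mathscr X_0\otimes\mathscr X_0),\qquad
\hat{\mathscr C}_N:=\frac1N\sum_{t=0}^{N-1}\mathscr X_t\otimes\mathscr X_t. \tag{1.1}
$$

The operator $\mathscr C$ on $\mathcal U^m$ contains all lagged covariance operators up to lag $m-1$. The error of $\hat{\mathscr C}_N$ therefore limits how many lags a method can use.

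Kühnert [13] studied this error for growing $m$ and $p$, aiming at the mildest possible conditions. His Theorem 4.1 states a mean squared Hilbert–Schmidt error of order $m/N$ under a summability condition, and his outlook asks for lower rates. We determine the lower rate that holds without any dependence condition, and we show that it can be attained.

**Related work.** Upper bounds under weak dependence are given in [4, 11, 16] for fixed lags and in [1, 13] for stacks. Operator norm bounds for dependent data appear in [10, 20]. Koltchinskii and Lounici [12] found the exact order of the operator norm error for independent Gaussian data. These results concern particular dependence classes, and their errors have order $N^{-1/2}$ when the dimension is fixed.

Our question is closer to Roth's theory of irregularities of distribution [17], which asks how fast any sequence can approximate a given law. The nearest lower bound we know is Welch's rank bound [19] for a fixed finite family of vectors. It gives no information on the error once $N$ exceeds the dimension.

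Scalar sequences with small correlations are classical. Examples are complementary pairs [9], quadratic phases [6], and the Rudin–Shapiro sequence, whose correlation sums at a fixed lag grow at most logarithmically [14]. We use the first two, together with the weighted Hilbert inequality of Montgomery and Vaughan [15].

**Contributions.** Let $r_n$ be the sum of all eigenvalues of $\mathscr C$ but the $n$ largest.

1. Theorem 4.1 bounds the error from below by the norm of $(r_1,\dots,r_N)/N$, on average over the sample sizes from $N$ to $2N$. It requires only second moments.
2. Theorem 4.2 attains this order for white noise with an arbitrary covariance operator, for any given $m\ge2$ and $p\le m$, in all unitarily invariant norms.
3. Theorem 4.3 treats $p=1$ and invertible linear processes under decay conditions. One process then serves all $m$ and $N$. In real spaces we obtain this for the mean squared Hilbert–Schmidt error, with an extra factor $1+(\log N)/m$.
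4. Theorem 4.4 shows that scalar processes can be almost unpredictable and still attain the Hilbert–Schmidt bound up to logarithms, again for $p=1$.

Thus the residual variances of principal component analysis also determine the best possible accuracy of covariance estimation.

**Structure.** Section 2 gives examples, and Section 3 fixes notation. Section 4 states the results, Section 5 evaluates the rates, and Section 6 concludes. The proofs are in Appendix A, and Appendix B contains a side result on the degree of reuse.

## 2. Motivational examples

**Example 2.1 (Independent data).** Let the $X_t$ be i.i.d. with finite fourth moments and covariance operator $\Lambda\ne0$. The centered summands of each block of $\hat{\mathscr C}_N$ are uncorrelated, so

$$
\mathbb E\|\hat{\mathscr C}_N-\mathscr C\|_{\mathcal S}^2
=\frac{m(m-1)(\operatorname{tr}\Lambda)^2+m\big(\mathbb E\|X_0\|^4-\|\Lambda\|_{\mathcal S}^2\big)}N .
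$$

For $m\ge2$ this has order $m^2/N$. Assumption 4.7(a) of [13] fails here, because its terms with $j=0$ do not tend to zero. One is led to ask whether any white noise can achieve the rate $m/N$.

**Example 2.2 (Lucky sample sizes).** Let $X_t$ run cyclically through an orthonormal basis of $\mathbb R^d$, with a uniform starting point and independent random signs. For $m=p=1$, the error vanishes whenever $d$ divides $N$. A lower bound without assumptions must therefore involve several sample sizes.

## 3. Definitions and basics

### 3.1. General notation

Hilbert spaces are separable, and real or complex. Inner products are linear in the second argument, and $x\otimes y:=\langle x,\cdot\rangle y$. A *white noise* is a centered, strictly stationary, square integrable process whose covariance operators vanish at all nonzero lags.

We write $e(x):=\exp(2\pi ix)$, and $\|x\|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z$. The symbol $\lesssim$ means an inequality up to a constant, whose permitted dependence is that of the result being proved. Further,

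$$
\Delta_N:=N(\hat{\mathscr C}_N-\mathscr C),\qquad 
\operatorname{Av}_N a_L:=\frac1{N+1}\sum_{L=N}^{2N}a_L .
$$

### 3.2. Basic operator theory

The singular values of a compact operator $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. Lists of singular values and eigenvalues are padded with zeros. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|_{\mathcal L}$, $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{\mathcal N}$.

More generally, $|||A|||:=\sup_n\Phi(s_1(A),\dots,s_n(A))$ denotes the unitarily invariant norm given by a symmetric gauge function $\Phi$. For a finite sequence $a$, we put $|||a|||:=\Phi(a)$.

We use Weyl's inequalities, rank-one interlacing, and the following facts [3, Chapters III–IV].

* *Ky Fan's principle.* If $a,b$ are nonnegative and nonincreasing, and $\sum_{i\le n}a_i\le\sum_{i\le n}b_i$ for all $n$, then $|||a|||\le|||b|||$.
* *Lidskii's inequality.* For Hermitian matrices with decreasingly ordered eigenvalues $\mu_i$ and every index set $I$,
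$$\sum_{i\in I}\big(\mu_i(A+B)-\mu_i(A)\big)\le\sum_{i\le|I|}\mu_i(B).$$

### 3.3. Residual variances

The eigenvalues of $\mathscr C$ are $c_1\ge c_2\ge\cdots$, and $r_n:=\sum_{j>n}c_j$. For a covariance operator $\Lambda$ on $\mathcal U$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put

$$
\rho_l:=\sum_{j>l}\lambda_j,\qquad b_n:=m\rho_{\lfloor n/m\rfloor},\qquad 
\boldsymbol b_{m,N}:=(b_0,\dots,b_{N-1}).
$$

Then

$$
\|\boldsymbol b_{m,N}\|_2^2=m^3G(N/m),\qquad G(x):=\int_0^x\rho_{\lfloor u\rfloor}^2\,du. \tag{3.1}
$$

## 4. Main results

### 4.1. General assumptions

**Assumption 4.1.** The process $(X_t)$ is centered and strictly stationary, and $\mathbb E\|X_0\|^2<\infty$.

**Assumption 4.2.** $\Lambda\neq0$ is a covariance operator, and $\phi=(\phi_j)_{j\ge0}$ consists of bounded operators on $\mathcal U$ with $\sum_j(1+j)^2\|\phi_j\|_{\mathcal L}<\infty$. The filter is invertible: there are $\psi_j$ with $\sum_j\|\psi_j\|_{\mathcal L}<\infty$ and $\sum_{i\le j}\psi_i\phi_{j-i}=\mathbf 1_{\{j=0\}}\mathbb I$.

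Under Assumption 4.2, $\mathcal P(\Lambda,\phi)$ denotes the class of all processes satisfying Assumption 4.1 that have the same lagged covariance operators as

$$
X_t=\sum_{j\ge0}\phi_j(\varepsilon_{t-j}), \tag{4.1}
$$

where $(\varepsilon_t)$ is a white noise with covariance operator $\Lambda$.

**Assumption 4.3.** There are $K_0,\eta>0$ with $\rho_{kl}\le K_0k^{-\eta}\rho_l$ for all $k,l\ge1$.

Assumption 4.3 covers finite rank, $\lambda_j\asymp j^{-a}$ with $a>1$, and $\lambda_j\asymp\exp(-aj)$ with $a>0$.

### 4.2. Lower rates

**Theorem 4.1.** *Let $\mathscr C$ be a positive semi-definite nuclear operator on a Hilbert space, and let $\Delta_L=\sum_{t=0}^{L-1}x_t\otimes x_t-L\mathscr C$.*

*(a) For arbitrary vectors $x_t$ and all $n,N\ge1$,*
$$
\operatorname{Av}_N s_n(\Delta_L)\ge\frac1{140}\sum_{j=2n}^{2N}c_j .
$$

*(b) If the $x_t$ are random with $\mathbb E(x_t\otimes x_t)=\mathscr C$, then every unitarily invariant norm satisfies*
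$$
\operatorname{Av}_N\mathbb E\,|||\Delta_L|||\ge\frac1{841}\,|||(r_1,\dots,r_N)|||.
$$

*In particular, under Assumption 4.1 and for all $m,p,N$,*
$$
\operatorname{Av}_N\mathbb E\,|||\hat{\mathscr C}_L-\mathscr C|||\ge\frac{|||(r_1,\dots,r_N)|||}{1682\,N}. \tag{4.2}
$$

**Corollary 4.1.** *(a) Let Assumption 4.1 hold. Suppose that, for some $u\in\mathcal U$, the spectral measure of $(\langle u,X_t\rangle)$ has a nonzero absolutely continuous part. Then there are $c,m_0>0$, depending on the process, such that for all $m\ge m_0$ and all $p,N$,*
$$
\operatorname{Av}_N\mathbb E\|\hat{\mathscr C}_L-\mathscr C\|_{\mathcal S}^2\ge c\,\frac{m^2\min(m,N)}{N^2}.
$$

*(b) Let Assumption 4.2 hold. There is $c>0$, depending only on $\phi$, such that every process in $\mathcal P(\Lambda,\phi)$ satisfies, for all $m\ge2$, all $p,N$ and every unitarily invariant norm,*
$$
\operatorname{Av}_N\mathbb E\,|||\hat{\mathscr C}_L-\mathscr C|||\ge c\,\frac{|||\boldsymbol b_{m,N}|||}N .
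$$

**Remarks 4.1.** (a) Part (a) of the corollary covers every nonzero process with a spectral density. For such a process, the rate $m/N$ of [13, Theorem 4.1] is impossible when $m=\lceil N^\gamma\rceil$ and $1/2<\gamma<1$, whatever dependence condition is imposed.

(b) Theorem 4.1(a) also applies after centering by the sample mean. Each new observation increases the centered scatter operator by a positive operator of rank at most one.

### 4.3. Attainment for a given Cartesian power

**Theorem 4.2.** *There is a universal constant $K$ with the following property. For every covariance operator $\Lambda$ on a real or complex Hilbert space and all $1\le p\le m$, there is a bounded ergodic white noise with covariance operator $\Lambda$ such that, almost surely,*
$$
|||\hat{\mathscr C}_N-\mathscr C|||\le K\,\frac{|||\boldsymbol b_{m,N}|||}N
$$
*for all $N$ and all unitarily invariant norms.*

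**Remarks 4.2.** (a) For $m\ge2$, this matches Corollary 4.1(b). For $m=1$, it matches (4.2) whenever $\lambda_1\le\frac12\operatorname{tr}\Lambda$.

(b) Take $m=p=1$. A covariance operator belongs to some stationary process with root mean squared Hilbert–Schmidt error $\mathrm O(1/N)$ if and only if $\sum_l\rho_l^2<\infty$. By Hardy's inequality and the monotonicity of the eigenvalues, this means $\sum_jj^2\lambda_j^2<\infty$.

### 4.4. Attainment for all Cartesian powers

The process in Theorem 4.2 depends on $m$. Asymptotics with growing $m$ require one process that works at every scale.

**Theorem 4.3.** *Let Assumptions 4.2–4.3 hold, and let $p=1$. There is an ergodic white noise with covariance operator $\Lambda$, not depending on $\phi$, for which the process (4.1) has the following property. The constant $K$ depends only on $K_0,\eta,\phi$.*

*(a) If $\mathcal U$ is complex, then almost surely, for all $m,N$ and all unitarily invariant norms,*
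$$
|||\hat{\mathscr C}_N-\mathscr C|||\le K\,\frac{|||\boldsymbol b_{m,N}|||}N .
$$

*(b) If $\mathcal U$ is real, then for all $m,N$,*
$$
\mathbb E\|\hat{\mathscr C}_N-\mathscr C\|_{\mathcal S}^2\le K\Big(1+\frac{\log N}m\Big)\frac{m^3G(N/m)}{N^2}.
$$

**Corollary 4.2.** *Let Assumptions 4.2–4.3 hold with $\sum_l\rho_l^2<\infty$. Let $p=1$ and $m=\lceil N^\gamma\rceil$, where $0<\gamma<1$. Then*
$$
\limsup_{N\to\infty}N^{2-3\gamma}\,\mathbb E\|\hat{\mathscr C}_N-\mathscr C\|_{\mathcal S}^2
$$
*is positive for every process in $\mathcal P(\Lambda,\phi)$, and finite for the process of Theorem 4.3. Hence mean square consistency in Hilbert–Schmidt norm is possible in this class if and only if $\gamma<2/3$. The rate $m/N$ is possible if and only if $\gamma\le1/2$.*

### 4.5. Processes close to Gaussian noise

The noise in Theorem 4.3 is built from quadratic phases. Up to logarithms, such rigid structure is unnecessary.

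**Theorem 4.4.** *Let $\mathcal U=\mathbb R$, $p=1$ and $\delta>0$. There is a stationary process $(\varepsilon_t,\xi_t)$ such that:*

* *$\xi_t$ is standard Gaussian and independent of $(\varepsilon_s,\xi_s)_{s<t}$;*
* *$(\varepsilon_t)$ is a white noise of variance one, and $\mathbb E(\varepsilon_0-\xi_0)^2\le\delta^2$;*
* *for every $\phi$ as in Assumption 4.2, the process (4.1) satisfies, for all $m,N$,*
$$
\mathbb E\|\hat{\mathscr C}_N-\mathscr C\|_{\mathcal S}^2\le K_{\delta,\phi}\,\frac{m^3(\log2m)^{12}}{N^2}.
$$

**Remarks 4.3.** The conditional mean of $\varepsilon_0$ given the past equals that of $\varepsilon_0-\xi_0$. So no predictor, linear or not, explains more than $\delta^2$ of its variance. Neither approximate Gaussianity nor approximate unpredictability forces the rate of Example 2.1.

## 5. A comparison of rates

Let $\lambda_j\asymp j^{-a}$ and $2\le m\le N$, so that $\rho_l\asymp(1+l)^{1-a}$. Table 1 evaluates $|||\boldsymbol b_{m,N}|||/N$. For white noise and $p\le m$, this is the best possible order of the error by Corollary 4.1(b) and Theorem 4.2.

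**Table 1.** *Best possible errors, not squared, with $\ell:=1+\log(N/m)$.*

| Decay | Operator norm | Hilbert–Schmidt norm | Nuclear norm |
|---|---|---|---|
| $1<a<3/2$ | $m/N$ | $m^aN^{1/2-a}$ | $m^aN^{1-a}$ |
| $a=3/2$ | $m/N$ | $m^{3/2}\ell^{1/2}/N$ | $m^aN^{1-a}$ |
| $3/2<a<2$ | $m/N$ | $m^{3/2}/N$ | $m^aN^{1-a}$ |
| $a=2$ | $m/N$ | $m^{3/2}/N$ | $m^2\ell/N$ |
| $a>2$ | $m/N$ | $m^{3/2}/N$ | $m^2/N$ |

Independent data with finite fourth moments have root mean squared Hilbert–Schmidt error of order $m/\sqrt N$ in every row.

## 6. Conclusions

**Summary.** The residual variances of the stacked process give a lower rate for its empirical covariance operator without any dependence condition. Under the conditions of Theorems 4.2–4.3 this rate is attained. There, it cannot be improved from knowledge of the lagged covariance operators alone.

**Outlook.** We do not know whether Assumption 4.3, or the factor $1+(\log N)/m$, can be removed from Theorem 4.3. We also make no mixing claim for the process in Theorem 4.4. The best rate under a prescribed mixing rate remains to be determined.

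## Appendix A: Proofs

### A.1. Lower bounds

*Proof of Theorem 4.1.* (a) The idea is that subtracting $\mathscr C$ moves many eigenvalues down, while one observation can lift at most one eigenvalue across any given level. We record this by a trace potential, a device familiar from the rank-one constructions of [2].

Put $y:=\frac1{18}\sum_{j=n+18}^{2N}c_j$, and suppose first that $y>0$. Then

$$
\sum_{j=n}^{2N}\min(c_j,y)\ge18y. \tag{A.1}
$$

Indeed, either the first 18 terms all equal $y$, or the later terms are untruncated and sum to $18y$.

Let $B_L$ be the compression of $\Delta_L$ to the span of the first $2N$ eigenvectors of $\mathscr C$, or to the whole space if its dimension is smaller. On this span, let $C'$ have the same eigenvectors as $\mathscr C$ and the eigenvalues $\min(c_j,y)$. Define

$$F(z):=\max(-2y,\min(z,y)),\qquad f(B):=\operatorname{tr}F(B).$$

The function $f$ is increasing in the operator order, and its oscillation is at most $6Ny$. By interlacing, a positive rank-one perturbation increases $f$ by at most $3y$. Hence

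$$
f(B_{L+1})\le f(B_L-C')+3y\le f(B_L)+3y .
$$

Suppose that $s_n(\Delta_L)\le y$. Then all but at most $n-1$ eigenvalues of $B_L$ lie in $[-y,y]$. The decrements $\mu_i(B_L)-\mu_i(B_L-C')$ lie in $[0,y]$ and sum to $\operatorname{tr}C'$. For an eigenvalue in $[-y,y]$, the value of $F$ falls by the whole decrement. By Lidskii's inequality, the other decrements sum to at most $\sum_{j<n}\min(c_j,y)$. Thus (A.1) gives
$$f(B_L-C')\le f(B_L)-18y.$$

If this case occurs for $k$ values $L\in\{N,\dots,2N-1\}$, summation yields $-6Ny\le3Ny-18ky$. So $k\le N/2$. With $\Sigma:=\sum_{L=N}^{2N}s_n(\Delta_L)$, we obtain $\Sigma\ge Ny/2$, which is trivial if $y=0$.

Next, Weyl's inequalities give
$$s_n(\Delta_L)+s_n(\Delta_{L+1})\ge s_{2n-1}(\mathscr C-x_L\otimes x_L)\ge c_{2n}.$$
Hence $\Sigma\ge Nc_{2n}/2$. Altogether,
$$\sum_{j=2n}^{2N}c_j\le17c_{2n}+18y\le70\Sigma/N,$$
and (a) follows from $N+1\le2N$.

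(b) Put $\sigma_i:=\operatorname{Av}_N\mathbb E s_i(\Delta_L)$ and $u_i:=r_i-r_{2N}$, and let $n\le N$. By (a) and monotonicity,

$$
\sum_{i=1}^nu_i\le2\sum_{i=1}^nu_{2i-1}\le280\sum_{i=1}^n\sigma_i .
$$

Let $Q$ project onto the orthogonal complement of the first $2N$ eigenvectors. For $L\ge N$, the $n$ largest eigenvalues of $\sum_{t<L}Qx_t\otimes Qx_t$ sum to at least $\sum_{t<n}\|Qx_t\|^2$. Since $\|Q\mathscr CQ\|_{\mathcal L}=c_{2N+1}$ and $Nc_{2N+1}\le u_N$, it follows that

$$
\sum_{i=1}^n\sigma_i\ge nr_{2N}-2nNc_{2N+1}\ge nr_{2N}-2\sum_{i=1}^nu_i .
$$

Therefore $\sum_{i=1}^nr_i\le841\sum_{i=1}^n\sigma_i$. Ky Fan's principle and Jensen's inequality prove (b). Finally, $L\le2N$ gives (4.2). □

*Proof of Corollary 4.1.* (a) Let $\|u\|=1$. Let $f$ be the density on $[0,1]$ of the absolutely continuous part, and put $2\delta:=\int\min(f,1)$. A compression of $\mathscr C$ dominates the $m\times m$ Toeplitz matrix of $\min(f,1)$. The eigenvalues of this matrix lie in $[0,1]$ and sum to $2\delta m$. Thus $r_n\ge\delta m$ for $n\le\delta m$. Apply (4.2) and Jensen's inequality, with $m_0=1/\delta$.

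(b) Let $T$ be the triangular block Toeplitz operator on $\mathcal U^m$ formed from $\phi$. Discarding the innovations that precede a stack gives $\mathscr C\ge T\Lambda^{\oplus m}T^*$. The operator $T$ has a left inverse of norm at most $\sum_j\|\psi_j\|_{\mathcal L}$. Hence $c_n\gtrsim\lambda_{\lceil n/m\rceil}$, and we may assume that $\mathscr C=\Lambda^{\oplus m}$.

Write $n=lm+s$ with $0\le s<m$. If $s\le m/2$, then $r_n\ge b_n/2$. Otherwise, $r_n\ge m\rho_{l+1}\ge b_{2n}$. So $r_n\ge b_{2n}/2$ in both cases, and $r_1\ge b_0/2$ because $m\ge2$. This yields $\sum_{i=0}^{n-1}b_i\le8\sum_{i=1}^nr_i$. Ky Fan's principle and (4.2) finish the proof. □

### A.2. Construction for a given Cartesian power

**Lemma A.1.** *Suppose that, for every $l\ge0$, an orthogonal projection $Q$ of codimension at most $2ml$ satisfies*
$$
\|Q\Delta_NQ\|_{\mathcal L}\le Km\rho_l,\qquad \|Q\Delta_NQ\|_{\mathcal N}\le KNm\rho_l. \tag{A.2}
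$$
*Then $|||\Delta_N|||\le5K\,|||\boldsymbol b_{m,N}|||$ for every unitarily invariant norm.*

*Proof.* The rank of $\Delta_N-Q\Delta_NQ$ is at most $4ml$. Taking $l=\lfloor i/(4m)\rfloor$ gives $s_{i+1}(\Delta_N)\le Kb_{\lfloor i/4\rfloor}$. Taking $l=\lfloor N/m\rfloor$ gives $\sum_{i>4N}s_i(\Delta_N)\le KNb_N$. Thus, for every $n$,
$$\sum_{i=1}^ns_i(\Delta_N)\le5K\sum_{0\le i<\min(n,N)}b_i,$$
and Ky Fan's principle applies. □

**Lemma A.2.** *Let $\omega_a$ be finitely many real numbers, and let $0<\delta_a\le\min_{b\ne a}\|\omega_a-\omega_b\|_{\mathbb T}$. For every finite interval $S\subset\mathbb Z$, the matrix with zero diagonal and off-diagonal entries*
$$\sqrt{\delta_a\delta_b}\sum_{t\in S}e\big(t(\omega_a-\omega_b)\big)$$
*has operator norm at most $3/2$.*

*Proof.* The weighted Hilbert inequality [15, Theorem 1] states that
$$
\Big|\sum_{a\ne b}\frac{u_a\bar u_b}{\sin\pi(\omega_a-\omega_b)}\Big|\le\frac32\sum_a\frac{|u_a|^2}{\delta_a}.
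$$
So the antisymmetric matrix $H$ with off-diagonal entries $\sqrt{\delta_a\delta_b}/\sin\pi(\omega_a-\omega_b)$ has norm at most $3/2$. Summing the geometric series expresses our matrix as $(D_1HD_1^*-D_0HD_0^*)/(2i)$, with diagonal unitary $D_0,D_1$. □

*Proof of Theorem 4.2.* Let $\mathfrak e_j$ be the eigenvectors of $\Lambda$, and let $Q_l$ project onto the orthogonal complement of the first $l$ of them. We only use indices with $\lambda_j>0$.

*Step 1: frequencies.* Assign to $j$ the level $k_j\ge0$ determined by
$$2^{-k_j-1}\rho_0<\rho_{j-1}\le2^{-k_j}\rho_0,$$
and put $g_j:=2^{k_j}\lambda_j/\rho_0$. Each level is finite, and the $g_j$ on one level sum to at most one. There are $\theta_j\in\mathbb R/\mathbb Z$ with

$$
\|\theta_i\pm\theta_j\|_{\mathbb T}\ge\tfrac1{50}2^{-|k_i-k_j|/4}\max(g_i,g_j)\quad(i\ne j),\qquad \|2\theta_j\|_{\mathbb T}\ge\tfrac1{50}g_j. \tag{A.3}
$$

For finitely many indices, choose the $\theta_j$ in order of decreasing $g_j$. At each step, the excluded set has measure at most
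$$\tfrac1{50}\Big(2+4\sum_{k\in\mathbb Z}2^{-|k|/4}\Big)<1.$$
The infinite case follows by compactness.

*Step 2: an auxiliary process.* Let $(U_j)$ be Haar distributed on the closed subgroup of the product torus generated by $(\theta_j)$. Then

$$
V_s:=\sum_j\sqrt{2\lambda_j}\,\cos\big(2\pi(\theta_js+U_j)\big)\,\mathfrak e_j
$$

is stationary and ergodic. The characters $e(\pm U_j)$ are distinct and nontrivial. Hence $V_s$ is centered with covariance operator $\Lambda$. We claim that, for all $l$ and all finite intervals $S$,

$$
\|Q_lV_s\|^2\le2\rho_l,\qquad
\Big\|Q_l\sum_{s\in S}(V_s\otimes V_s-\Lambda)Q_l\Big\|_{\mathcal L}\lesssim\rho_l. \tag{A.4}
$$

The first bound is immediate. For the second, complexify if necessary and write $V_s=RW_s$. Here $W_s$ has the coordinates $\sqrt{\lambda_j/2}\,e(\pm(\theta_js+U_j))$, and $R$ maps the two basis vectors belonging to $j$ to $\mathfrak e_j$. Thus $\|R\|_{\mathcal L}=\sqrt2$.

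The sum in (A.4) equals $RAR^*$, where $A$ is $\sum_{s\in S}W_s\otimes W_s$ with its diagonal deleted. Apply Lemma A.2 to the points $\pm\theta_j$ on two levels $k,k'$, with $\delta_{j,\pm}=2^{-|k-k'|/4}g_j/50$. The corresponding block of $A$ has norm

$$
\lesssim\rho_0\,2^{-(k+k')/2+|k-k'|/4}=\rho_0\,2^{-\min(k,k')-|k-k'|/4}.
$$

If $\rho_l>0$, summing over $k,k'\ge k_{l+1}$ gives $\mathrm O(\rho_02^{-k_{l+1}})=\mathrm O(\rho_l)$. This proves (A.4), the case $\rho_l=0$ being trivial.

*Step 3: the case $p=1$.* Choose a power of two $q\in[m,2m)$. There are $P,P'\in\{\pm1\}^q$ whose aperiodic autocorrelations sum to zero at every nonzero lag [9]. They arise from $P=P'=(1)$ by repeatedly replacing the pair with the concatenations $(P,P')$ and $(P,-P')$.

Let $\zeta_s,\zeta_s'$ be i.i.d. uniform signs, independent of $(V_s)$. Concatenate the cycles

$$
\big(\sqrt2\,\zeta_sPV_s,\ \underbrace{0,\dots,0}_{q},\ \sqrt2\,\zeta_s'P'V_s,\ \underbrace{0,\dots,0}_{q}\big),\qquad s\in\mathbb Z,
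$$

and shift by an independent uniform element of $\{0,\dots,4q-1\}$. The resulting process is bounded, stationary and ergodic. It is a white noise with covariance operator $\Lambda$: the signs remove correlations between blocks, and correlations within blocks cancel between $P$ and $P'$.

No stack meets two nonzero blocks. Consequently, the operators $\mathscr X_t\otimes\mathscr X_t$ of the $4q$ stacks ending in cycle $s$ sum to
$$4q\,(V_s\otimes V_s)^{\oplus m}.$$
Every partial sum over these stacks lies between zero and this operator. Any $N$ consecutive stacks consist of complete cycles and at most two incomplete ones. So (A.4) gives the first bound in (A.2) for $Q=Q_l^{\oplus m}$. The second follows from $\|Q\mathscr X_t\|^2\le4m\rho_l$ and $\operatorname{tr}(Q\mathscr CQ)=m\rho_l$.

*Step 4: the case $1<p\le m$.* Apply Step 3 on $\mathcal U^p$, with covariance operator $\Lambda^{\oplus p}$ and Cartesian power $m'=\lceil m/p\rceil+1$. Removing the first $pl$ eigenvectors leaves the variance $p\rho_l$, and $m'p\le3m$.

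Write the $p$ components of each observation consecutively, and shift uniformly modulo $p$. This gives an ergodic white noise on $\mathcal U$ with covariance operator $\Lambda$. Given the shift, its operator $\Delta_N$ is a coordinate compression of the one on $(\mathcal U^p)^{m'}$. Hence (A.2) holds again. Lemma A.1 completes the proof. □

### A.3. Construction for all Cartesian powers

We now need frequencies that stay separated after translation by all multiples of one number $\alpha$. The choice $\theta_j=j\theta$ in the next lemma would contradict Littlewood's conjecture in its dual form [5]. We use dyadic combinations of $1$ and $\alpha$ instead. The number $\alpha$ is built from iterated commutators, an idea borrowed from the Solovay–Kitaev construction [7].

**Lemma A.3.** *There are real numbers $\alpha,\theta_1,\theta_2,\dots$ and $c>0$ such that*
$$
\|\theta_j-\theta_i+k\alpha\|_{\mathbb T}\ge\frac c{(1+|k|)\,i\,(1+\log(j/i))^4} \tag{A.5}
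$$
*for all $1\le i\le j$ and $k\in\mathbb Z$, unless $i=j$ and $k=0$.*

*Proof. Step 1: a continued fraction with few residues.* In the free group on $x,y$, consider the substitution
$$x\mapsto xyx^{-1}y^{-1},\qquad y\mapsto x^{-1}y^{-1}xy.$$
The images of $x,x^{-1},y,y^{-1}$ begin with four different letters, so reduced words are mapped to reduced words. The iterates of $x$ converge to an infinite reduced word. Each image alternates between the two generators. The infinite word therefore has the form $x^{n_1}y^{n_2}x^{n_3}\cdots$ with $|n_\sigma|\in\{1,2\}$.

Substitute
$$x=\begin{pmatrix}1&0\\4&1\end{pmatrix},\qquad y=\begin{pmatrix}1&4\\0&1\end{pmatrix}.$$
The product of the first $\sigma$ powers has the columns $v_\sigma,v_{\sigma+1}$, in some order, where
$$v_0=(1,0)^T,\qquad v_1=(0,1)^T,\qquad v_{\sigma+1}=4n_\sigma v_\sigma+v_{\sigma-1}.$$
These two columns form a basis of $\mathbb Z^2$.

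If two matrices in $SL_2(\mathbb Z)$ are congruent to the identity modulo $k$, their commutator is congruent to it modulo $k^2$. Thus the $n$th iterates of the four letters, each of length $4^n$, equal the identity modulo $2^{2^{n+1}}$. The infinite word is a concatenation of these iterates. Given $D\ge1$, take the least $n\ge0$ with $2^{n+1}\ge D$, so that $2^n\le D$. It follows that the pair $(v_\sigma,v_{\sigma+1})$ takes at most $8D^2$ values modulo $2^D$.

Write $v_\sigma=(p_\sigma,q_\sigma)^T$. Induction gives $3|q_\sigma|\le|q_{\sigma+1}|\le9|q_\sigma|$ for $\sigma\ge1$. Consecutive fractions $p_\sigma/q_\sigma$ differ by $1/|q_\sigma q_{\sigma+1}|$. Their limit $-\alpha$ therefore satisfies
$$|\alpha|\le1,\qquad |p_\sigma+\alpha q_\sigma|\le1/|q_\sigma|.$$

*Step 2: residues of good approximations.* For $w\in\mathbb Z^2\setminus\{0\}$, put $H(w):=|w|_\infty|w_1+\alpha w_2|$. For every $\sigma\ge1$,
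$$
|\det(w,v_\sigma)|\le|q_\sigma|\,|w_1+\alpha w_2|+|w|_\infty/|q_\sigma|.
$$
Suppose that $H(w)\le R$ with $R>0$. Choose $\sigma\ge1$ such that
$$|q_\sigma|\le\max(1,|w|_\infty/\sqrt R)<9|q_\sigma|.$$
Apply the determinant bound to $\sigma$ and $\sigma+1$, using $|w_1+\alpha w_2|\le2|w|_\infty$ if $|w|_\infty\le\sqrt R$. It shows that both coordinates of $w$ in the basis $v_\sigma,v_{\sigma+1}$ are at most $20\sqrt R$ in modulus.

Two facts follow. First, $H(w)\ge1/400$ for all $w\ne0$. Second, the nonzero $w$ with $H(w)\le R$ occupy $\mathrm O(RD^2)$ residue classes modulo $2^D$.

*Step 3: the frequencies.* Put $R_D:=\kappa4^D(1+D)^{-4}$ with $0<\kappa\le1/400$. Call $u\in\{0,\dots,2^l-1\}^2$ *admissible* if $u\not\equiv0\pmod2$ and, for each $1\le D\le l$, every $w\equiv u\pmod{2^D}$ satisfies $H(w)>R_D$. By Step 2, the proportion of inadmissible vectors is at most
$$\frac14+\mathrm O\Big(\kappa\sum_{D\ge1}D^2(1+D)^{-4}\Big).$$
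Fix $\kappa$ so that this is at most $1/2$.

For each $l\ge2$, assign distinct admissible vectors $u$ to the indices $j\in[4^{l-2},4^{l-1})$, and put
$$\theta_j:=2^{-l}(u_1+\alpha u_2).$$
Let $i\le j$ have the data $(l',u')$ and $(l,u)$, and put $D=l-l'$. For a suitable integer $k'$ with $|k'|\le|k|+5$,

$$
\|\theta_j-\theta_i+k\alpha\|_{\mathbb T}=2^{-l}|w_1+\alpha w_2|,\qquad w:=u-2^Du'+2^l(k',k)^T .
$$

Outside the excluded case, $w\ne0$. Moreover, $H(w)\ge R_D$, by admissibility if $D\ge1$ and by Step 2 if $D=0$. Since $|w|_\infty\le6\cdot2^l(1+|k|)$, the distance is at least
$$\frac{\kappa}{6\cdot4^{l'}(1+D)^4(1+|k|)}.$$
Finally, $4^{l'}\le16i$ and $D\le1+\log_4(j/i)$. □

*Proof of Theorem 4.3. Step 1: reduction to white noise.* Let $m'\le km$ with $k\in\mathbb N$. The $n$th entry of $\boldsymbol b_{m',N}$ is at most $kb_{\lfloor n/k\rfloor}$. Ky Fan's principle gives
$$|||\boldsymbol b_{m',N}|||\le k^2\,|||\boldsymbol b_{m,N}|||.$$
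For the process (4.1),

$$
\Delta_N=\sum_{i,j\ge0}\phi_j^{\oplus m}\,\Delta^{(i,j)}\,(\phi_i^*)^{\oplus m}. \tag{A.6}
$$

Here $\Delta^{(i,j)}$ is a submatrix of a time-shifted error operator of the noise, with Cartesian power $m+|i-j|\le(1+i)(1+j)m$. By the triangle inequality and Assumption 4.2, it suffices to treat the noise itself.

*Step 2: the complex noise.* Take $\alpha,\theta_j$ from Lemma A.3. On the compact torus with coordinates $\beta,U_1,U_2,\dots$, choose an ergodic invariant probability measure for the homeomorphism
$$(\beta,(U_j))\mapsto\big(\beta+\alpha,\,(U_j+\alpha/2+\beta+\theta_j)\big).$$
Since $\alpha$ is irrational, $\beta$ is uniformly distributed. The sequences

$$
z_t^j:=e\big(\alpha t^2/2+(\beta+\theta_j)t+U_j\big)
$$

are jointly stationary and ergodic. With $\omega^{ij}_h:=\theta_i-\theta_j+h\alpha$,

$$
z^i_{t+h}\,\overline{z^j_t}=e\big(\alpha h^2/2+(\beta+\theta_i)h+U_i-U_j\big)\,e(t\omega_h^{ij}). \tag{A.7}
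$$

By stationarity and (A.5), this has mean zero unless $i=j$ and $h=0$. A stationary orthonormal sequence is centered. So $\varepsilon_t:=\sum_j\sqrt{\lambda_j}z_t^j\mathfrak e_j$ is a white noise with covariance operator $\Lambda$.

Up to conjugation by a diagonal unitary operator, its error operator $\Delta_N$ has zero diagonal and the entries
$$\sqrt{\lambda_i\lambda_j}\sum_{t=0}^{N-1}e\big(t(\theta_i+a\alpha-\theta_j-b\alpha)\big),\qquad 1\le a,b\le m.$$

Fix $l\ge0$, and let $Q=Q_{2l}^{\oplus m}$ and $n=2l+1$. Split the indices $j>2l$ into the groups $[2^un,2^{u+1}n)$, $u\ge0$. Put $\tau_u:=2^un\lambda_{2^un}$. The inequality $k\lambda_k\le2\rho_{\lfloor k/2\rfloor}$ and Assumption 4.3 give
$$\tau_u\lesssim2^{-u\eta}\rho_l.$$

Consider the points $\theta_j+a\alpha$ from two groups $u,v$. By (A.5), Lemma A.2 applies with
$$\delta=\frac{c'}{m2^wn(1+|u-v|)^4}$$
for the points of group $w\in\{u,v\}$, where $c'>0$ is universal. Summing the resulting block norms gives

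$$
\|Q\Delta_NQ\|_{\mathcal L}\lesssim m\sum_{u,v\ge0}(1+|u-v|)^4\sqrt{\tau_u\tau_v}\lesssim m\rho_l .
$$

Also, $\|Q\Delta_NQ\|_{\mathcal N}\le2Nm\rho_{2l}$. Lemma A.1 proves (a).

For later use, put $D_N(\omega):=\sum_{t=0}^{N-1}e(t\omega)$ and
$$d_h:={\sum_{i,j}}'\lambda_i\lambda_j|D_N(\omega_h^{ij})|^2,$$
where a prime excludes the terms with $i=j$, $h=0$. For the Cartesian power $2m$, we have $\|\Delta_N\|_{\mathcal S}^2=\sum_{|h|<2m}(2m-|h|)d_h$. Thus (a) and (3.1) imply

$$
\sum_{|h|\le m}d_h\lesssim m^2G(N/m). \tag{A.8}
$$

*Step 3: frequency bands.* For an interval $I\subset[0,1/2]$, put
$$\chi_a^I:=\int_Ie(a\omega)\,d\omega,\qquad z_t^{j,I}:=\sum_{a\in\mathbb Z}\chi^I_{t-a}z_a^j.$$
Apart from the factor $e(U_j)$, this is a Fourier series in $\beta$. Since $\chi^I\in\ell^{4/3}$, the Hausdorff–Young inequality shows that it converges in $L^4$, with partial sums bounded in $L^4$ uniformly in $t$.

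Let $T^{ij}_k:=\sum_{t=0}^{N-1}z_{t+k}^{i,I}\overline{z_t^{j,I}}$. Remove its factor $e(U_i-U_j)$. By (A.7), the $h$th Fourier coefficient of the remaining function of $\beta$ has modulus

$$
|D_N(\omega_h^{ij})|\,\Big|\int_{I\cap(I+\omega_h^{ij})}e\big((k-h)\omega\big)\,d\omega\Big|. \tag{A.9}
$$

The intersection is taken modulo one. Up to a null set, it is an interval.

First take $N=1$, $i=j$ and $k=0$. Only those $h$ with $\|h\alpha\|_{\mathbb T}\le|I|$ contribute. By (A.5), they are spaced at least a constant times $1/|I|$ apart. Their coefficients are at most $\min(|I|,1/|h|)$. Parseval's identity gives

$$
\mathbb E|z_0^{j,I}|^4\lesssim|I|^2. \tag{A.10}
$$

Now take $I=I_+:=[0,1/2]$. The integral in (A.9) is then at most $(1+|k-h|)^{-1}$ in modulus, and $\mathbb ET_k^{ij}=N\mathbf 1_{\{i=j\}}\chi_k^{I_+}$. Parseval's identity, dyadic summation in $h$ and (A.8) yield

$$
\begin{aligned}
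\sum_{|k|<m}\sum_{i,j}\lambda_i\lambda_j\,\mathbb E|T_k^{ij}-\mathbb ET_k^{ij}|^2
&\le\sum_hd_h\sum_{|k|<m}(1+|k-h|)^{-2}\\
&\lesssim m^2G(N/m)+m\sum_{u\ge1}G(2^{-u}N/m)\\
&\lesssim(m^2+m\log N)\,G(N/m).
\end{aligned} \tag{A.11}
$$

The last step uses that $G$ is nondecreasing and linear on $[0,1]$.

*Step 4: products without conjugation.* The spectral measure of the uncentered stationary sequence $(z_{t+k}^{i,I}z_t^{j,I'})_t$ is carried by $I+I'$ modulo one. Indeed, let $(f_t)$ be absolutely summable, with $\sum_tf_te(t\omega)=0$ on $I+I'$. Then the coefficient of every $z_a^iz_b^j$ in $\sum_tf_tz_{t+k}^{i,I}z_t^{j,I'}$ vanishes. The $L^4$ convergence in Step 3 justifies this expansion, so the sum is zero.

Let $\nu$ be this spectral measure for $I=I'=I_+$. For $0<\delta\le1/16$, split $I_+$ into
$$[0,2\delta],\qquad[2\delta,1/2-2\delta],\qquad[1/2-2\delta,1/2].$$
Of the nine resulting products, only two can have spectrum in $\{\|\omega\|_{\mathbb T}\le\delta\}$: the first band with itself, and the last band with itself. By (A.10), both have $L^2$ norm $\mathrm O(\delta)$. Hence
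$$\nu\{\|\omega\|_{\mathbb T}\le\delta\}\lesssim\delta^2.$$
The total mass of $\nu$ is $\mathrm O(1)$. Since $\nu\{0\}=0$, the product has mean zero. Moreover, uniformly in $i,j,k$,

$$
\mathbb E\Big|\sum_{t=0}^{N-1}z_{t+k}^{i,I_+}z_t^{j,I_+}\Big|^2
\le\int\min\big(N^2,\|\omega\|_{\mathbb T}^{-2}\big)\,d\nu\lesssim1+\log N. \tag{A.12}
$$

*Step 5: the real noise.* Put
$$\varepsilon_t:=\sum_j2\sqrt{\lambda_j}\,\operatorname{Re}\big(z_t^{j,I_+}\big)\,\mathfrak e_j.$$
We have $4\operatorname{Re}a\operatorname{Re}b=2\operatorname{Re}(a\bar b+ab)$ and $2\operatorname{Re}\chi_k^{I_+}=\mathbf 1_{\{k=0\}}$. So this is an ergodic white noise with covariance operator $\Lambda$. Each lag occurs in at most $m$ blocks of $\Delta_N$. By (A.11) and (A.12),

$$
\mathbb E\|\Delta_N\|_{\mathcal S}^2\lesssim(m^3+m^2\log N)\,G(N/m)+m^2\rho_0^2(1+\log N).
$$

The last term is absorbed by the first, because $G(N/m)\ge\rho_0^2\min(1,N/m)$ and $N\ge1+\log N$. This proves (b). □

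*Proof of Corollary 4.2.* Here $G(N/m)\asymp1$ and $\log N=\mathrm o(m)$, so Theorem 4.3 gives finiteness. For $N\le L\le2N$, the error operator with power $\lceil N^\gamma\rceil$ is a compression of the one with power $\lceil L^\gamma\rceil$. Corollary 4.1(b) and Jensen's inequality therefore give positivity. The two thresholds follow by comparing $N^{3\gamma-2}$ with $1$ and with $N^{\gamma-1}$. □

### A.4. Construction close to Gaussian noise

*Proof of Theorem 4.4.* For $m'\le km$, we have $m'^3(\log2m')^{12}\lesssim k^4m^3(\log2m)^{12}$. By (A.6), it again suffices to treat the noise. We may assume that $\delta\le1/5$, and it is enough to obtain $\mathbb E(\varepsilon_0-\xi_0)^2\le K\delta^2$ with a universal $K$.

We add weak moving averages to Gaussian noise, one for each dyadic range of lags. Their coefficients are chosen from the past so as to cancel the accumulated estimation error. We first work on $t\ge0$, and entries with negative indices are zero. Constants in Steps 1–4 are universal unless indicated.

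*Step 1: two estimates.* Let $J_0=\{0\}$, and $J_l=\{2^{l-1},\dots,2^l-1\}$ for $l\ge1$. For $a\in\mathbb R^{J_l}$, a matrix $M$ and a finite interval $S$, put

$$
\|a\|_*:=\sup_\theta\Big|\sum_{k\in J_l}a_ke(k\theta)\Big|\ge\|a\|_2,\qquad
\Sigma_{l,S}(M):=\Big(\sum_{t\in S}M(t,t-k)\Big)_{k\in J_l}.
$$

Let $T\ge\max(|S|,2^l)$, and let $Z$ be a standard Gaussian sequence. Then

$$
\|\Sigma_{l,S}(M)\|_*\lesssim(1+l)T\|M\|_{\mathcal L},\qquad
\big(\mathbb E\|\Sigma_{l,S}(ZZ^T-\mathbb I)\|_*^8\big)^{1/8}\lesssim(1+l)\sqrt{2^lT}. \tag{A.13}
$$

For the first bound, write the trigonometric polynomial at $\theta$ as
$$\int_0^1\Big(\sum_{k\in J_l}e\big(k(\theta-\omega)\big)\Big)\sum_{t\in S,\ s\in S-J_l}M(t,s)\,e\big((t-s)\omega\big)\,d\omega.$$
The Dirichlet kernel has $L^1$ norm $\mathrm O(1+l)$, and the double sum is at most $2T\|M\|_{\mathcal L}$ in modulus.

For the second bound, the value at each $\theta$ is a centered Gaussian quadratic form with $L^2$ norm $\mathrm O(\sqrt{2^lT})$. By hypercontractivity, its $L^q$ norm is $\mathrm O(q\sqrt{2^lT})$. Bernstein's inequality for trigonometric polynomials reduces the supremum to $\mathrm O(2^l)$ points, up to a factor two. Now take $q=8(1+l)$.

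*Step 2: the process.* Let $\xi_t^l$, $l\ge0$, be independent standard Gaussian variables, and put $\xi_t:=\xi^0_t$. At level $l$, divide time into consecutive *epochs* of length
$$T_l:=A2^l(1+l)^{10},$$
where the even integer $A\ge2$ is chosen below. With a constant $\kappa\in(0,1]$, also chosen below, define

$$
\varepsilon:=\sum_{l\ge0}H_l\xi^l,\qquad H_0:=\operatorname{diag}(\sigma_t),\qquad H_l:=\frac\delta l(\mathbb I+W_l)\quad(l\ge1).
$$

Here $\sigma_t>0$ is constant on the epochs of level zero, with $|\sigma_t^2-1|\le16\delta^2$. Each epoch of level $l\ge1$ has a vector $w\in\mathbb R^{J_l}$ with $\|w\|_*\le\kappa l^{-2}$. If $s$ lies in the first half of that epoch, column $s$ of $W_l$ has the entries $w_k$ in the rows $s+k$. All other entries are zero. The choice for an epoch will depend only on the values of $\varepsilon$ before that epoch.

The matrix $W_l$ is block diagonal, and its blocks are compressions of convolution operators. Hence $\|W_l\|_{\mathcal L}\le\kappa l^{-2}$, and
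$$V:=\sum_lH_lH_l^T\le2\mathbb I.$$
Orthogonality of martingale increments gives $\mathbb E\varepsilon_t^2\le2$ and $\mathbb E(\varepsilon_t-\xi_t)^2\lesssim\delta^2$.

*Step 3: comparison with Gaussian noise.* We complete the martingale to a Gaussian vector, a device used in [8]. Restrict all vectors and matrices to a finite initial time interval. The columns with index $s$ are determined before time $s$. Successive conditioning therefore gives
$$\mathbb E\exp\big(i\langle u,\varepsilon\rangle+\tfrac12\langle u,Vu\rangle\big)=1$$
for every deterministic vector $u$.

Given all $\xi^l$, let $\varepsilon'$ be centered Gaussian with covariance $2\mathbb I-V$. By the last identity, $\varepsilon+\varepsilon'=\sqrt2Z$ with $Z$ standard Gaussian. Moreover,
$$\varepsilon\varepsilon^T-V=\mathbb E\big[2(ZZ^T-\mathbb I)\mid(\xi^l)_l\big].$$
Jensen's inequality yields, for every nonnegative convex function $\Psi$,

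$$
\mathbb E\Psi(\varepsilon\varepsilon^T-V)\le\mathbb E\Psi\big(2(ZZ^T-\mathbb I)\big). \tag{A.14}
$$

*Step 4: the feedback.* Fix $l$, let $S_n$ be its $n$th epoch for $n\ge0$, and put
$$a_n:=\Sigma_{l,[0,nT_l)}(\varepsilon\varepsilon^T-\mathbb I),\qquad \zeta_n:=\Sigma_{l,S_n}(\varepsilon\varepsilon^T-V).$$
We decompose the increments as
$$a_{n+1}-a_n=u_n+v_n+\zeta_n,$$
where $u_n$ is the part of $\Sigma_{l,S_n}(V-\mathbb I)$ due to level $l$, and $v_n$ is the part due to higher levels. Define
$$B_0:=16\delta^2T_0,\qquad B_l:=\tfrac12\kappa\delta^2l^{-4}T_l\quad(l\ge1).$$

Let $l\ge1$. Lower levels contribute nothing at the lags in $J_l$, and neither does $W_lW_l^T$. Hence $u_n=\frac12\delta^2l^{-2}T_lw$. A higher level $l'$ contributes only through $\delta^2l'^{-2}W_{l'}W_{l'}^T$. By (A.13),
$$\|v_n\|_*\lesssim l\,T_l\,\delta^2\kappa^2\sum_{l'>l}l'^{-6}\lesssim\kappa B_l.$$
Fix $\kappa$ so that $\|v_n\|_*\le B_l/4$. For $l=0$, we have $u_n=T_0(\sigma_t^2-1)$ and $|v_n|\le4\delta^2T_0=B_0/4$.

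At every level, any $u_n$ with $\|u_n\|_*\le B_l$ can be realized. Choose
$$u_n:=-a_n\min(1,B_l/\|a_n\|_*),$$
with $u_n=0$ if $a_n=0$. Then $y_n:=(\|a_n\|_*-B_l)^+$ satisfies the queueing recursion
$$y_{n+1}\le\big(y_n+\|\zeta_n\|_*-\tfrac34B_l\big)^+,\qquad y_0=0.$$
Therefore

$$
y_n^2\le\sum_{j=1}^n\Big[\Big(\sum_{i=n-j}^{n-1}\|\zeta_i\|_*-\tfrac34jB_l\Big)^+\Big]^2. \tag{A.15}
$$

The right side is convex in $\varepsilon\varepsilon^T-V$. By (A.14), we may bound its expectation by replacing $\zeta_i$ with $\tilde\zeta_i:=2\Sigma_{l,S_i}(ZZ^T-\mathbb I)$.

By (A.13), we can choose $A$, depending only on $\delta$, so that $\|\tilde\zeta_i\|_*$ has $L^8$ norm at most $B_l/4$ at every level. These variables are 1-dependent. So a centered sum $M_j$ of $j$ of them satisfies $\mathbb EM_j^8\lesssim j^4B_l^8$. After the replacement, the $j$th term in (A.15) is at most
$$\big[(M_j-jB_l/2)^+\big]^2\le M_j^8/(jB_l/2)^6.$$
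Summing the expectations gives $\mathbb E\|a_n\|_*^2\lesssim B_l^2$.

An incomplete epoch also contributes $\mathrm O(B_l^2)$ in mean squared Euclidean norm. Indeed, the bounds for $v_n$ and $\zeta_n$ hold on subintervals, and the contribution of level $l$ is bounded entrywise by $|u_n|$. Thus, for every finite interval $S\subset\mathbb N_0$,

$$
\mathbb E\sum_{k\in J_l}\Big|\sum_{t\in S}\big(\varepsilon_t\varepsilon_{t-k}-\mathbf 1_{\{k=0\}}\big)\Big|^2\lesssim B_l^2\le K_\delta\,4^l(1+l)^{12}. \tag{A.16}
$$

*Step 5: a stationary version.* Extend $(\xi_t)$ independently to negative times. Shift $(\varepsilon,\xi)$ by an independent uniform element of $\{0,\dots,n\}$. The second moment bounds make these laws tight on $(\mathbb R^2)^{\mathbb Z}$, and every subsequential limit as $n\to\infty$ is stationary.

In the limit, $\xi_t$ remains standard Gaussian and independent of the past. By lower semicontinuity, (A.16) and the bound on $\mathbb E(\varepsilon_0-\xi_0)^2$ persist. A stationary sequence whose partial sums are bounded in $L^2$ has mean zero. So (A.16) shows that $(\varepsilon_t)$ is orthonormal, and hence a white noise of variance one.

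Each absolute lag occurs in at most $2m$ entries of $\Delta_N$. Summing (A.16) over $l\le1+\log_2m$ gives
$$\mathbb E\|\Delta_N\|_{\mathcal S}^2\le K_\delta'\,m^3(\log2m)^{12}. \qquad\square$$

## Appendix B: Side results

The constructions above are made for a given degree of reuse. This is necessary: on average over $p$, no process improves on the order in Example 2.1. The proof is Roth's argument for arithmetic progressions [18], in spectral form.

**Proposition B.1.** *Let Assumption 4.1 hold with $\mathbb E\|X_0\|^4<\infty$. Write $\hat{\mathscr C}_N^{(p)}$ for the estimator with degree of reuse $p$. Then*
$$
\frac1{2N}\sum_{p=1}^{2N}\mathbb E\|\hat{\mathscr C}^{(p)}_N-\mathscr C\|_{\mathcal S}^2\ge\frac{2r_0r_1}{\pi^2N}.
$$
*For white noise, $r_0r_1\ge m(m-1)(\operatorname{tr}\Lambda)^2$.*

*Proof.* Let $\nu$ be the scalar spectral measure of the Hilbert–Schmidt valued sequence $\mathscr X_t\otimes\mathscr X_t-\mathscr C$ for $p=1$. Its mass is
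$$\mathbb E\|\mathscr X_0\|^4-\|\mathscr C\|_{\mathcal S}^2\ge r_0^2-c_1r_0=r_0r_1.$$
The mean squared error for a general $p$ equals $N^{-2}\int|D_N(p\omega)|^2\,d\nu(\omega)$. By Dirichlet's theorem, each $\omega$ admits some $p\le2N$ with $\|p\omega\|_{\mathbb T}\le1/(2N)$. For this $p$, $|D_N(p\omega)|\ge2N/\pi$. Sum over $p$ and integrate. For white noise, $r_0=m\operatorname{tr}\Lambda$ and $r_1=r_0-\lambda_1$. □

## References

[1] Aue A. & Klepsch J. (2017) Estimating functional time series by moving average model fitting. arXiv:1701.00770.

[2] Batson J., Spielman D.A. & Srivastava N. (2012) Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, **41**, 1704–1721.

[3] Bhatia R. (1997) *Matrix Analysis*. New York: Springer.

[4] Bosq D. (2000) *Linear Processes in Function Spaces*. New York: Springer.

[5] Cassels J.W.S. & Swinnerton-Dyer H.P.F. (1955) On the product of three homogeneous linear forms and indefinite ternary quadratic forms. *Philos. Trans. Roy. Soc. London Ser. A*, **248**, 73–96.

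[6] Chu D.C. (1972) Polyphase codes with good periodic correlation properties. *IEEE Trans. Inform. Theory*, **18**, 531–532.

[7] Dawson C.M. & Nielsen M.A. (2006) The Solovay–Kitaev algorithm. *Quantum Inf. Comput.*, **6**, 81–95.

[8] Eldan R. & Lehec J. (2014) Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, 107–122. Springer.

[9] Golay M.J.E. (1961) Complementary series. *IRE Trans. Inform. Theory*, **7**, 82–87.

[10] Han F. & Li Y. (2018) Moment bounds for large autocovariance matrices under dependence. arXiv:1809.08760.

[11] Hörmann S. & Kokoszka P. (2010) Weakly dependent functional data. *Ann. Statist.*, **38**, 1845–1884.

[12] Koltchinskii V. & Lounici K. (2017) Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, **23**, 110–133.

[13] Kühnert S. (2022) Lagged covariance and cross-covariance operators of processes in Cartesian products of abstract Hilbert spaces. *Electron. J. Statist.*, **16**, 4823–4862.

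[14] Mauduit C. & Sárközy A. (1998) On finite pseudorandom binary sequences II. *J. Number Theory*, **73**, 256–276.

[15] Montgomery H.L. & Vaughan R.C. (1974) Hilbert's inequality. *J. London Math. Soc. (2)*, **8**, 73–82.

[16] Rice G. & Shum M. (2019) Inference for the lagged cross-covariance operator between functional time series. *J. Time Series Anal.*, **40**, 665–692.

[17] Roth K.F. (1954) On irregularities of distribution. *Mathematika*, **1**, 73–79.

[18] Roth K.F. (1964) Remark concerning integer sequences. *Acta Arith.*, **9**, 257–260.

[19] Welch L.R. (1974) Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, **20**, 397–399.

[20] Xiao H. & Wu W.B. (2012) Covariance matrix estimation for stationary time series. *Ann. Statist.*, **40**, 466–493.
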